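# SHARP REGULARITY THRESHOLDS FOR THE DESCENT SQP ALTERNATING DIRECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem's descent square quadratic proximal (SQP) alternating direction method has one step parameter, which must pass a separate error test in each of three blocks. Its convergence was asserted for all solvable problems with continuous monotone operators. We show that it can fail on a strongly convex program in five variables, however the admissible steps are chosen. We then determine the regularity needed when the steps are found by backtracking. Suppose that the Lipschitz constants are $O(L(t))$ at distance $t$ from the boundary of the orthant, with $L$ nonincreasing. Convergence is then guaranteed for monotone variational inequalities if and only if $\int_0^1 dt/(tL(t)^2)=\infty$, and for convex programs if and only if $\int_0^1 dt/(tL(t))=\infty$. Our examples also give lower bounds on the error. These are attained, up to a constant in the exponent, under an error bound and, in the second case, strong convexity. If singularities may lie inside the orthant, no concave modulus of continuity weaker than the Lipschitz one guarantees convergence. A single joint test restores convergence under continuity alone.

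**Keywords.** Variational inequalities; Alternating direction method; Square quadratic proximal method; Self-adaptive step size; Lower bound.

## 1. INTRODUCTION

This paper concerns the separable convex program

$$\min\{\theta_1(x)+\theta_2(y)+\theta_3(z)\mid A_1x+A_2y+A_3z=b,\ x\in\mathbb R^{n_1}_+,\ y\in\mathbb R^{n_2}_+,\ z\in\mathbb R^{n_3}_+\},\tag{1.1}$$

with continuously differentiable $\theta_i$, matrices $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. Put $u=(u_1,u_2,u_3)=(x,y,z)\in\mathbb R^n$, $A=[A_1\ A_2\ A_3]$, $f_i=\nabla\theta_i$ and $F(u)=(f_1(x),f_2(y),f_3(z))$. The optimality conditions ask for $w^*=(u^*,\lambda^*)\in\mathscr W:=\mathbb R^n_+\times\mathbb R^l$ such that

$$(w-w^*)^\top Q(w^*)\ge0\quad\forall w\in\mathscr W,\qquad Q(w)=\begin{pmatrix}F(u)-A^\top\lambda\\ Au-b\end{pmatrix}.\tag{1.2}$$

We also allow monotone $f_i$ that are not gradients. We call (1.2) a *convex program* when it comes from (1.1).

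He, Liao and Qian [7] studied prediction-correction methods for structured variational inequalities that use only values of the operators. The logarithmic-quadratic term of Auslender, Teboulle and Ben-Tiba [2] and the SQP term used in [5] turn complementarity subproblems into equations with positive solutions. Bnouhachem [4] proposed an inexact SQP method for (1.2) that has both features. Its parameter $\beta_k$ must pass three relative error tests, one for each block. According to [4, Theorem 4.2], the method converges whenever the $f_i$ are continuous and monotone and a solution exists.

Such a statement is plausible. For methods with a single line search test, continuity suffices in finite dimensions, as shown by Iusem and Svaiter [9] and Tseng [11]. For recent work on line searches without Lipschitz continuity, see [1, 10]. The argument in [4], however, needs $\inf_k\beta_k>0$, and the only sufficient condition offered there is Lipschitz continuity [4, Remark 2.1]. With three tests, a block that has almost converged can drive $\beta_k$ to zero while another block is far from its solution.

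We determine how far the Lipschitz assumption can be relaxed. Let $L:(0,\infty)\to[1,\infty)$ be nonincreasing. We say that (1.2) is *of class $L$* if, for every $\varrho>1$, there is a $C$ such that each $f_i$ is $CL(t)$-Lipschitz on $[t,\varrho]^{n_i}$ for all $t\in(0,1]$. For example, the cost $x^{3/2}$ corresponds to $L(t)=1+t^{-1/2}$. Define

$$I_\nu(k)=\int_{2^{-k}}^1\frac{dt}{t\,L(t)^\nu},\qquad \nu=1,2,\quad 0\le k\le\infty.\tag{1.3}$$

For solvable problems with continuous monotone operators, we prove the following.

1. With backtracking, the method converges on all problems of class $L$ if and only if $I_2(\infty)=\infty$. It converges on all convex programs of class $L$ if and only if $I_1(\infty)=\infty$.
2. For any fixed parameters of the method and $\nu\in\{1,2\}$, there is a problem of class $L$, strongly convex if $\nu=1$, on which the error is at least $c\exp(-CI_\nu(k))$. This holds for an open set of starting points and for *every* choice of the $\beta_k$ that the method permits. Backtracking attains this order under an error bound, together with strong monotonicity if $\nu=1$.
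3. For every concave modulus of continuity that is not $O(t)$, there is a convex program with that modulus on which backtracking, from a suitable start, converges to a nonoptimal interior point.
4. With one joint test in place of the three, backtracking converges under continuity alone.

Thus [4, Theorem 4.2] is false as stated, although it holds for some operators that are not Lipschitz. When $L(t)$ grows like $\log^a(1/t)$, the exact ranges are $a\le1/2$ for variational inequalities and $a\le1$ for convex programs. We know of no earlier necessary and sufficient regularity conditions for blockwise tests.

Some ingredients are classical. The condition $I_1(\infty)=\infty$ is Osgood's condition for $tL(t)$. The different behavior of gradient fields and rotations under small steps is well known; compare [3, 6, 8]. Item 4 adapts the usual line search argument [9, 11] and serves to locate the cause of the failure.

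## 2. THE METHOD UNDER STUDY

Norms are Euclidean, $\|v\|_H^2=v^\top Hv$, and minima of vectors are taken entrywise. The projection onto $\mathscr W$ is $P_{\mathscr W}$. The hypotheses of [4] are in force throughout.

**Assumption A.** Each $f_i$ is continuous and monotone on $\mathbb R_+^{n_i}$.

**Assumption B.** Problem (1.2) has a nonempty solution set $\mathscr W^*$.

The *parameters* are $\mu,\eta,\sigma,\kappa\in(0,1)$, $\gamma\in(0,2)$, $\tau>1$, $\rho,r_1,r_2,r_3>0$, a positive definite diagonal matrix $H$, and a number $\bar\beta>0$ with

$$10\bar\beta\,\|H\|\,\|A_i\|^2\le(1-\eta)r_i,\qquad i=1,2,3.\tag{2.1}$$

In [4], $\bar\beta$ is the largest such number. Put $\|u\|_R^2=\sum_ir_i\|u_i\|^2$. For $w=(u,\lambda)\in\mathscr W$, set

$$e=Au-b,\qquad G(w)=F(u)-A^\top(\lambda-He),\qquad \operatorname{res}(w)=\|\min\{u,G(w)\}\|+\|e\|.$$

The function $\operatorname{res}$ is continuous and vanishes exactly on $\mathscr W^*$. We say that *the error bound holds* if, on each bounded subset of $\mathscr W$, we have $\operatorname{dist}(w,\mathscr W^*)\le C\operatorname{res}(w)$ for some $C$.

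The SQP term, applied entrywise, is

$$\Psi(t,a)=\tfrac12(t-a)+\mu\big(a-a^{3/2}t^{-1/2}\big)=m(t,a)(t-a),\qquad m(t,a)=\frac12+\frac{\mu a}{\sqrt t(\sqrt t+\sqrt a)}.$$

Note that $m\ge1/2$, and that $m\le2$ when $t\ge a/2$.

**Algorithm 2.1** ([4]).

**Step 0.** Choose $w^0=(u^0,\lambda^0)$ with $u^0>0$. The first trial value of $\beta$ is $\bar\beta$.

**Step 1.** *Prediction.* Let $w=w^k$. For $\beta\in(0,\bar\beta]$, find positive $\tilde u_1,\tilde u_2,\tilde u_3$ in turn from

$$r_i\Psi(\tilde u_i,u_i)+\beta q_i=0,\qquad q_i=G_i(w)-A_i^\top H\Big(\sum_{j<i}A_j\Delta_j+\rho A_i\Delta_i\Big),\tag{2.2}$$

where $\Delta=u-\tilde u$. Put $\tilde e=A\tilde u-b$, $\tilde\lambda=\lambda-H\tilde e$, $\tilde w=(\tilde u,\tilde\lambda)$ and

$$\xi_i=\beta\big(f_i(\tilde u_i)-f_i(u_i)+\rho A_i^\top HA_i\Delta_i\big).$$

The accepted value $\beta=\beta_k$ must satisfy

$$\|\xi_i\|\le\tfrac12\eta r_i\|\Delta_i\|,\qquad i=1,2,3.\tag{2.3}$$

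**Step 2.** Stop if $\tilde w=w$.

**Step 3.** *Correction.* Define

$$D=F(\tilde u)-A^\top(\lambda-He),\qquad d_2=\beta(D,\tilde e),$$

$$d_1=\bigg(\Big(\tfrac{1+\mu}2r_i\Delta_i+\xi_i+\beta A_i^\top H\sum_{j<i}A_j\Delta_j\Big)_{i=1,2,3},\ \beta\tilde e\bigg),$$

$$\varphi=(w-\tilde w)^\top d_1-\tfrac\mu2\|\Delta\|_R^2+\beta\tilde e^\top HA\Delta,\qquad \alpha=\varphi/\|d_1\|^2.$$

Set $w^{k+1}=w^+:=(1-\sigma)w+\sigma P_{\mathscr W}[w-\gamma\alpha d_2]$.

**Step 4.** *Adjustment.* The first trial value of the next iteration is $\min\{\bar\beta,\tau\beta_k\}$ if $\|\xi_i\|\le r_i\|\Delta_i\|/4$ for all $i$, and $\beta_k$ otherwise.

**Remark 2.1.** Equation (2.2) results from inserting [4, (2.5)] into [4, (2.3)], and $\gamma$ is the relaxation factor of [4, Section 4]. Each equation in (2.2) has a unique positive solution. Indeed, its left side is the gradient of a strongly convex function of $\tilde u_i$, and each partial derivative tends to $-\infty$ as the corresponding entry tends to zero.

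**Remark 2.2.** The way to reach (2.3) is left open in [4]. We call a run *admissible* if the $\beta_k$ are arbitrary numbers in $(0,\bar\beta]$ satisfying (2.3). We call it a *backtracking run* if the first trial value is repeatedly multiplied by $\kappa$ until the test holds.

With $h=\gamma\alpha\beta$, the correction reads

$$u^+=u-\sigma\min\{u,hD\},\qquad \lambda^+=\lambda-\sigma h\tilde e.\tag{2.4}$$

In particular, $u^+\ge(1-\sigma)u>0$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the parameters and the $A_i$. Positive constants written $c$ or $C$ may also depend on the problem, on $L$ and on $w^0$, and may change from line to line.

**Lemma 2.1.** *For $u>0$ and $\beta\in(0,\bar\beta]$,*

$$\beta\|\min\{u,G(w)\}\|\lesssim\|\Delta\|\lesssim\beta\|G(w)\|.\tag{2.5}$$

*If $w$ ranges over a bounded set, then $\tilde u\ge cu^3$ entrywise, uniformly in $\beta$.*

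*Proof.* Multiply (2.2) by $\Delta_i^\top$ and use $m\ge1/2$. The term containing $\rho$ has a favorable sign, so

$$\tfrac12r_i\|\Delta_i\|\le\beta\Big\|G_i(w)-A_i^\top H\sum_{j<i}A_j\Delta_j\Big\|.$$

Induction on $i$ gives the upper bound.

Let $a,t,q$ be corresponding entries of $u_i,\tilde u_i,q_i$, so that $r_im(t,a)(a-t)=\beta q$. If $t\ge a/2$, then $\beta|\min\{a,q\}|\le\beta|q|\le2r_i|a-t|$. If $t<a/2$, then $q>0$ and $\beta\min\{a,q\}\le2\bar\beta(a-t)$. Since $\|q_i-G_i(w)\|\lesssim\|\Delta\|$, the lower bound follows.

Finally, $\mu a^{3/2}t^{-1/2}=\frac12(t-a)+\mu a+\beta q/r_i$ is bounded when $w$ is bounded. ∎

By (2.5), the method stops only at a solution, so in convergence proofs we consider infinite runs. The next result gives the size of the correction step from both sides.

**Theorem 2.1.** *For every $\beta\in(0,\bar\beta]$,*

$$\varphi=\tfrac12\|\Delta\|_R^2+\Delta^\top\xi-\tfrac\beta2\sum_i\|A_i\Delta_i\|_H^2+\tfrac\beta2\big(\|e\|_H^2+\|\tilde e\|_H^2\big).\tag{2.6}$$

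*If (2.3) holds and $\tilde w\ne w$, then*

$$\varphi\asymp\|\Delta\|^2+\beta\|e\|^2,\qquad \|d_1\|^2\asymp\|\Delta\|^2+\beta^2\|e\|^2,\qquad h\asymp\beta+\frac{\beta^2\|e\|^2}{\|\Delta\|^2+\beta^2\|e\|^2}.\tag{2.7}$$

*In particular, $\alpha\gtrsim1$ and $\beta\lesssim h\le\bar h$, where $\bar h$ depends only on the parameters and the $A_i$.*

*Proof.* The inner product of $\Delta$ with the $u$-part of $d_1$ equals

$$\tfrac{1+\mu}2\|\Delta\|_R^2+\Delta^\top\xi+\tfrac\beta2\Big(\|A\Delta\|_H^2-\sum_i\|A_i\Delta_i\|_H^2\Big).\tag{2.8}$$

Together with $\lambda-\tilde\lambda=H\tilde e$ and $e=\tilde e+A\Delta$, this gives (2.6). By (2.3) and (2.1),

$$|\Delta^\top\xi|\le\tfrac\eta2\|\Delta\|_R^2,\qquad \beta\sum_i\|A_i\Delta_i\|_H^2\le\tfrac{1-\eta}{10}\|\Delta\|_R^2.$$

These inequalities prove the estimate of $\varphi$. They also show that (2.8) is $\gtrsim\|\Delta\|^2$, whence $\|d_1\|\gtrsim\|\Delta\|$. Moreover, $\beta\|e\|\le\beta\|\tilde e\|+\beta\|A\Delta\|\lesssim\|d_1\|$. The upper bound for $\|d_1\|$ follows from its definition and (2.3).

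If $\pi$ denotes the last fraction in (2.7), we obtain $h\asymp\beta(1-\pi)+\pi\asymp\beta+\pi$. ∎

## 3. BASIC RESULTS

We repeat the contraction argument of [4, Section 3], keeping a term that is discarded there. For $w'=(u',\lambda')\in\mathscr W$, define

$$\Gamma(w')=(\tilde u-u')^\top\big(F(\tilde u)-A^\top\lambda'\big)+(Au'-b)^\top(\lambda-He-\lambda').$$

For $w^*\in\mathscr W^*$, the second term vanishes, and $\Gamma(w^*)\ge(\tilde u-u^*)^\top(F(\tilde u)-F(u^*))\ge0$.

**Lemma 3.1.** *For all $\beta\in(0,\bar\beta]$ and $p,w'\in\mathscr W$,*

$$(p-w')^\top d_2\ge(p-w)^\top d_1+\varphi+\beta\Gamma(w').\tag{3.1}$$

*Proof.* The $\lambda$-part of $d_2-d_1$ is zero. By (2.2), an entry of its $i$-th block equals $\mu r_i\chi$, where, with $a$ and $t$ as in the proof of Lemma 2.1,

$$\chi=\frac{(\sqrt t-\sqrt a)^2(\sqrt t+2\sqrt a)}{2\sqrt t}.$$

Since $\chi\ge0$ and $t\chi\le\frac12(t-a)^2$, we have $(p-\tilde w)^\top(d_2-d_1)\ge-\frac\mu2\|\Delta\|_R^2$. Direct expansion gives

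$$(\tilde w-w')^\top d_2=\beta\Gamma(w')+\beta\tilde e^\top HA\Delta.$$

Add the two relations and use the definition of $\varphi$. ∎

**Theorem 3.1.** *If $\varphi>0$, then $d_1\neq0$ and, for all $w'\in\mathscr W$,*

$$\|w^+-w'\|^2\le\|w-w'\|^2-\sigma\gamma(2-\gamma)\alpha\varphi-2\sigma h\Gamma(w').\tag{3.2}$$

*If (2.3) holds as well, then for all $w^*\in\mathscr W^*$,*

$$\|w-w^*\|^2-\|w^+-w^*\|^2\gtrsim\|\Delta\|^2+h^2\operatorname{res}(w)^2+h\|\tilde e\|^2+h\Gamma(w^*).\tag{3.3}$$

*Proof.* Taking $p=w'=w^*$ in (3.1) gives $(w-w^*)^\top d_1\ge\varphi$, so $d_1\ne0$. Now take $p=P_{\mathscr W}[w-\gamma\alpha d_2]$. The projection inequality and (3.1) yield

$$\begin{aligned}\|p-w'\|^2&\le\|w-w'\|^2-\|w-p\|^2-2\gamma\alpha(p-w')^\top d_2\\&\le\|w-w'\|^2+\gamma^2\alpha^2\|d_1\|^2-2\gamma\alpha\varphi-2h\Gamma(w').\end{aligned}$$

Convexity of the squared norm gives (3.2). By (2.5)–(2.7), we have $\alpha\varphi\gtrsim\|\Delta\|^2+h\|\tilde e\|^2$ and $\alpha\varphi=\alpha^2\|d_1\|^2\gtrsim h^2\operatorname{res}(w)^2$. This proves (3.3). ∎

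Thus the distance to each solution is nonincreasing along an admissible run. The run is bounded, and it converges as soon as one of its cluster points is a solution.

**Lemma 3.2.** *Let $a>0$ and $\vartheta\in(0,1)$. There are $c,C>0$ such that, for all $k\ge1$,*

$$cI_\nu(k)\le\sum_{j=0}^{k-1}L(a\vartheta^j)^{-\nu}\le CI_\nu(k).$$

*Proof.* The function $\psi(s)=L(2^{-s})^{-\nu}$ is nonincreasing, takes values in $(0,1]$, and satisfies $I_\nu(k)=\ln2\int_0^k\psi$. Put $\zeta=\log_2(1/\vartheta)$. The sum differs from $\zeta^{-1}\int_0^{\zeta k}\psi$ by a bounded amount. The integral $\int_0^{\zeta k}\psi$ lies between $\min\{1,\zeta\}\int_0^k\psi$ and $\max\{1,\zeta\}\int_0^k\psi$. The bounded difference can be absorbed, because the sum and $I_\nu(k)$ are both bounded away from zero. ∎

## 4. THE CONVERGENCE OF THE METHOD

We first state conditions in terms of the $\beta_k$, and then estimate the $\beta_k$ produced by backtracking.

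**Theorem 4.1.** *An admissible run converges to a solution if $\sum_k\beta_k^2=\infty$. For a convex program, $\sum_k\beta_k=\infty$ suffices.*

*Proof.* Suppose that no cluster point is a solution. Then $\liminf_k\operatorname{res}(w^k)>0$, and (3.3) gives $\sum h_k^2<\infty$. As $\beta_k\lesssim h_k$, this proves the first assertion.

Keep this supposition, and consider a convex program with $\sum\beta_k=\infty$. Then $\sum h_k=\infty$, while $h_k$, $\beta_k$ and $\Delta^k$ tend to zero. Fix $w^*\in\mathscr W^*$. By (3.3),

$$\sum_kh_k\big(\Gamma_k(w^*)+\|\tilde e_k\|^2\big)<\infty.\tag{4.1}$$

Hence a subsequence of $\{w^k\}$ converges to a point $\bar w=(\bar u,\bar\lambda)$ with

$$A\bar u=b,\qquad(\bar u-u^*)^\top\big(F(\bar u)-A^\top\lambda^*\big)=0.$$

The point $u^*$ minimizes the convex function $\sum_i\theta_i(u_i)-(\lambda^*)^\top Au$ over $\mathbb R^n_+$. By the gradient inequality at $\bar u$, so does $\bar u$. Therefore $(\bar u,\lambda^*)\in\mathscr W^*$.

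For $k$ in the subsequence, let $k'$ be the least index with $\sum_{k\le j<k'}h_j\ge1$. This sum tends to $1$. By (2.4), (4.1) and the Cauchy–Schwarz inequality, $\max_{k\le j\le k'}\|\lambda^j-\lambda^k\|\to0$. The distance to $(\bar u,\lambda^*)$ is nonincreasing, so

$$\|u^j-\bar u\|^2\le\|u^k-\bar u\|^2+\|\lambda^k-\lambda^*\|^2-\|\lambda^j-\lambda^*\|^2\to0$$

uniformly for $k\le j\le k'$. Consequently, $w^j\to\bar w$ and $D^j\to G(\bar w)$ uniformly in this range.

Since $\bar w$ is not a solution, some entry of $\min\{\bar u,G(\bar w)\}$ is nonzero. Let $g$ be the corresponding entry of $G(\bar w)$. Either $g<0$, or both $g$ and the entry of $\bar u$ are positive. In both cases, for large $k$, this entry of the minimum in (2.4) is given by $h_jD^j$ throughout the range. The corresponding entry of $u^{k'}-u^k$ therefore tends to $-\sigma g\ne0$, a contradiction. ∎

**Theorem 4.2.** *Suppose that the error bound holds. Then every admissible run satisfies*

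$$\operatorname{dist}(w^k,\mathscr W^*)\le C\exp\Big(-c\sum_{j<k}\beta_j^\nu\Big)$$

*with $\nu=2$. If $F$ is strongly monotone, the same holds with $\nu=1$.*

*Proof.* Write $\delta_k=\operatorname{dist}(w^k,\mathscr W^*)$. Applying (3.3) to the solution nearest to $w^k$ gives $\delta_{k+1}^2\le(1-c\beta_k^2)\delta_k^2$. This settles the case $\nu=2$.

Let $F$ be strongly monotone. Divide the indices, as far as possible, into consecutive intervals on each of which the $h_j$ have sum in $[1,1+\bar h]$. Let $[k,k')$ be a union of three consecutive intervals. Let $w^*$ be the solution nearest to $w^k$, and define $E\ge0$ by

$$E^2=\|w^k-w^*\|^2-\|w^{k'}-w^*\|^2\le\delta_k^2-\delta_{k'}^2.$$

It suffices to prove $\delta_{k'}\le CE$. Indeed, the distance then decreases by a fixed factor over each such union, and $\beta_j\lesssim h_j$.

By (3.3) and strong monotonicity,

$$\sum_{k\le j<k'}h_j\big(\|\tilde u^j-u^*\|^2+\|u^j-u^*\|^2\big)\le CE^2.\tag{4.2}$$

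Hence $\sum_{k\le j<k'}h_j(\|e_j\|+\|\tilde e_j\|)\le CE$, and $\|\lambda^j-\lambda^k\|\le CE$ on $[k,k')$. There are also indices $j_1$ in the first interval and $j_2$ in the third with $\|u^{j_1}-u^*\|,\|u^{j_2}-u^*\|\le CE$.

By strong monotonicity, there is a $u'\ge0$ with $\min\{u',F(u')-A^\top\lambda^k\}=0$, and $s:=\|u'-u^*\|\le C\|\lambda^k-\lambda^*\|$. Thus $w'=(u',\lambda^k)$ lies in a fixed bounded set. Both $\|w^{j_1}-w'\|$ and $\|w^{j_2}-w'\|$ differ from $s$ by at most $CE$. Moreover,

$$\Gamma_j(w')\ge c\|\tilde u^j-u'\|^2-Cs\big(\|\lambda^j-\lambda^k\|+\|e_j\|\big).$$

Summing (3.2) therefore gives

$$\sum_{j_1\le j<j_2}h_j\|\tilde u^j-u'\|^2\le C(sE+E^2).$$

The range of summation contains the middle interval, so by (4.2) the left side is at least $s^2/2-CE^2$. It follows that $s\le CE$. Finally, $\operatorname{res}(w')\le C\|Au'-b\|\le CE$, and so

$$\delta_{k'}\le\delta_{j_1}\le\|w^{j_1}-w'\|+C\operatorname{res}(w')\le CE.\qquad∎$$

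**Theorem 4.3.** *On a problem of class $L$, every backtracking run is well defined, and the following statements hold.*

(a) *The run converges to a solution if $I_2(\infty)=\infty$. For a convex program, $I_1(\infty)=\infty$ suffices.*

(b) *Under the error bound, $\operatorname{dist}(w^k,\mathscr W^*)\le C\exp(-cI_2(k))$. If $F$ is also strongly monotone, $I_2$ can be replaced by $I_1$.*

*Proof.* By (3.3) and (2.5), all iterates and trial predictors lie in a fixed bounded set. We have $u^k\ge(1-\sigma)^ku^0$. By Lemma 2.1, all entries of $u^k$ and of its trial predictors are at least $t_k=a(1-\sigma)^{3k}$, for some $a\in(0,1]$. Hence $\|\xi_i\|\le C\beta L(t_k)\|\Delta_i\|$.

There is thus a $c_0\in(0,\bar\beta]$ such that every $\beta\le c_0/L(t_k)$ passes (2.3). In particular, backtracking terminates. Its first trial is at least $\beta_{k-1}$, where $\beta_{-1}=\bar\beta$. Therefore

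$$\beta_k\ge\min\{\beta_{k-1},\,\kappa c_0/L(t_k)\},$$

and induction gives $\beta_k\ge\kappa c_0/L(t_k)$. Apply Lemma 3.2 and Theorems 4.1 and 4.2. ∎

The need for regularity disappears when the tests are merged.

**Theorem 4.4.** *Replace (2.3) by*

$$\sum_i\frac{\|\xi_i\|^2}{r_i}\le\frac{\eta^2}4N^2,\qquad N^2:=\|\Delta\|_R^2+\beta\|e\|_H^2.\tag{4.3}$$

*Under Assumptions A and B, every backtracking run is well defined and converges to a solution.*

*Proof.* If $w^k$ is a solution, then $\Delta=0$ and $e=0$, so the test holds and the method stops. By (2.5), $N\gtrsim\beta\operatorname{res}(w)$. By (2.5) and uniform continuity, $\|\xi\|=o(\beta)$ uniformly on bounded sets. Thus, on any bounded set where $\operatorname{res}$ is bounded away from zero, (4.3) holds for all $\beta$ below a fixed positive number. In particular, backtracking terminates.

Test (4.3) gives $|\Delta^\top\xi|\le\eta N^2/2$ and $\|d_1\|\lesssim N$. By (2.6) and (2.1), $\varphi\gtrsim N^2$, so $\alpha\varphi\gtrsim N^2$. Now (3.2) shows that the distance to each solution is nonincreasing and that $\sum\beta_k^2\operatorname{res}(w^k)^2<\infty$.

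If no cluster point were a solution, then $\operatorname{res}(w^k)$, and hence $\beta_k$, would be bounded away from zero. This is impossible. ∎

## 5. LOWER BOUNDS AND COUNTEREXAMPLES

We return to the three tests (2.3). The first example shows that neither part of Theorem 4.3 can be improved by another rule for choosing $\beta_k$.

**Theorem 5.1.** *Let $A_1=1$, $A_2=(0,0,1)$, $A_3=-1$ and $b=0$. Fix any parameters, any nonincreasing $L\ge1$, a radius $\varrho>0$ and $\nu\in\{1,2\}$. There are a problem of class $L$ and a solution $w^*$ with the following properties.*

(a) *Assumptions A and B and the error bound hold. If $\nu=1$, the problem is a strongly convex program.*

(b) *Suppose that $u^0>0$, $\|w^0-w^*\|\le\varrho$ and $(y_1^0,y_2^0)\ne(y_1^*,y_2^*)$. Then there are $c,C>0$ such that every admissible run from $w^0$ satisfies*

$$\operatorname{dist}(w^k,\mathscr W^*)\ge c\exp(-CI_\nu(k)),\qquad k\ge0.$$

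*In particular, if $I_\nu(\infty)<\infty$, all these runs stay at a positive distance from $\mathscr W^*$.*

*Proof.* Here $H$ is a scalar. Put

$$K=1+2\varrho(1+H),\qquad \epsilon=\min\Big\{1,\frac{r_2}{4\bar\beta},\frac1{4\bar h}\Big\},\qquad L_0(t)=\min\{L(t),1+t^{-1/2}\}.$$

Write $v=(y_1-K,y_2-K)$ and $S=x+y_3+z$. Let $Mv=v$ if $\nu=1$, and $Mv=(-v_2,v_1)$ if $\nu=2$. Define

$$f_1(x)=K+\int_0^xL_0(t)\,dt,\qquad f_2(y)=(\epsilon Mv,\ K+y_3),\qquad f_3(z)=K+z.\tag{5.1}$$

*Properties of the problem.* The operators are continuous, monotone and of class $L$. For $\nu=1$ they are gradients of strongly convex functions. Let $u^*$ be given by $S=0$ and $v=0$. Then $(u^*,\lambda)$ is a solution whenever $|\lambda|\le K$. Take $w^*=(u^*,0)$.

The vector $\min\{(y_1,y_2),\epsilon Mv\}$ vanishes only at $v=0$. This is clear for $\nu=1$. For $\nu=2$, its vanishing implies in turn $v_1\ge0$, $y_1>0$, $v_2=0$, $y_2>0$ and $v_1=0$. Near $v=0$ its norm is $\epsilon\|v\|$. Hence $\|v\|\le C\operatorname{res}(w)$ on bounded sets. Also, every solution has $v=0$, so

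$$\operatorname{dist}(w,\mathscr W^*)\ge\|v\|.\tag{5.2}$$

Put $\hat\lambda=\lambda-He$. The entries of $G$ belonging to $x,y_3,z$ are

$$f_1(x)-\hat\lambda\ge K+x-\hat\lambda,\qquad K+y_3-\hat\lambda,\qquad K+z+\hat\lambda.$$

If $\hat\lambda\ge0$, then $z\le\operatorname{res}(w)$. If $\hat\lambda\le0$, then $x,y_3\le\operatorname{res}(w)$. Since $e=x+y_3-z$, both cases give $S\le5\operatorname{res}(w)$. Every entry of $G$ is at least $-\operatorname{res}(w)$, so $|\lambda|\le K+(6+H)\operatorname{res}(w)$. This proves the error bound and (a).

*One iteration.* An admissible run stays in the ball $\|w-w^*\|\le\varrho$. In that ball, $|\hat\lambda|\le K-1$ and $y_1,y_2\ge\|v\|$. The entries of $G$ and $D$ belonging to $x,y_3,z$ are therefore at least $1$. By (2.4),

$$S^+\le S-\sigma\min\{S,h\}.\tag{5.3}$$

For the first block, (2.2) reads $(r_1m+\beta\rho H)\Delta_1=\beta G_1$, so $\tilde x<x$. Since $L_0$ is nonincreasing, $-\xi_1\ge\beta(L_0(x)-\rho H)\Delta_1$. The first test in (2.3) forces

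$$\beta\lesssim\frac1{L_0(x)}\le\frac1{L(S)}+\sqrt S.\tag{5.4}$$

The entries $y_1,y_2$ do not occur in the constraint. Thus (2.2) and (2.5) give

$$\|v-\tilde v\|\le\frac{2\epsilon\beta}{r_2}\|v\|\le\tfrac12\|v\|,\qquad \|\Delta\|\gtrsim\beta\|v\|.\tag{5.5}$$

Since $\|h\epsilon M\tilde v\|\le2\epsilon h\|v\|\le\|v\|/2$, the projection is inactive in these entries, and $v^+=v-\sigma h\epsilon M\tilde v$. Consequently,

$$\|v^+\|\ge(1-2\sigma\epsilon h)\|v\|\ge\max\{\sqrt{1-\sigma},\ \exp(-4h)\}\,\|v\|.\tag{5.6}$$

In particular, $v^k\ne0$ for all $k$, and the run is infinite. Combining (2.7), (5.4), (5.5) and $|e|\le S$, we obtain

$$h\lesssim\frac1{L(S)}+\sqrt S+\frac{S^2}{\|v\|^2}.\tag{5.7}$$

*The sum of the steps.* Call iteration $k$ *short* if $h_k<S_k$, and *long* otherwise. By (5.3), the $h_k$ of all short iterations have sum at most $S_0/\sigma$. If iteration $k$ is preceded by exactly $j$ long iterations, then (5.3) and (5.6) yield

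$$S_k\le(1-\sigma)^jS_0,\qquad \|v^k\|\ge\exp(-4S_0/\sigma)(1-\sigma)^{j/2}\|v^0\|.$$

By (5.7),

$$h_k\le C\bigg(\frac1{L((1-\sigma)^jS_0)}+(1-\sigma)^{j/2}\bigg).$$

Each value of $j$ belongs to at most one long iteration. Summing over both kinds of iteration and applying Lemma 3.2 gives

$$\sum_{j<k}h_j^\nu\le CI_\nu(k).\tag{5.8}$$

*The lower bound.* For $\nu=1$, (5.6) and (5.8) give $\|v^k\|\ge\|v^0\|\exp(-CI_1(k))$.

For $\nu=2$, the vector $v^+-v$ is orthogonal to $\tilde v$. Hence $v^+$ and $v$ have the same projection onto the line $\mathbb R\tilde v$, and

$$\|v^+\|^2\ge\|v\|^2-\|v-\tilde v\|^2\ge\big(1-(2\epsilon\beta/r_2)^2\big)\|v\|^2\ge\exp(-Ch^2)\|v\|^2.$$

By (5.8), $\|v^k\|\ge\|v^0\|\exp(-CI_2(k))$. In both cases (5.2) completes the proof. ∎

**Remark 5.1.** For $\nu=1$ and $L(t)=1+t^{-1/2}$, example (5.1) minimizes

$$\tfrac43x^{3/2}+K(x+y_3+z)+\tfrac12(x^2+y_3^2+z^2)+\tfrac\epsilon2\big((y_1-K)^2+(y_2-K)^2\big)$$

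over nonnegative variables with $x+y_3=z$. This program is strictly feasible, and $w^*$ is strictly complementary. Since $I_1(\infty)<\infty$, it contradicts [4, Theorem 4.2]. The proof there breaks down because the constant $\alpha_1$ of [4, Theorem 2.1] depends on $\beta_k$, and because [4, (4.4)] involves division by $\beta_k$.

In this example $h_k\to0$, so (2.5) and (2.7) give $\Delta^k\to0$ and $e_k\to0$. The stopping rule $\|w^k-\tilde w^k\|_\infty<\varepsilon$ of [4] is therefore met for every $\varepsilon>0$. The primal error at termination is bounded below independently of $\varepsilon$.

Theorem 4.3 relies on the fact that the iterates approach the boundary at most geometrically. Inside the orthant, the residual of one block can decrease arbitrarily fast. The second example exploits this.

**Theorem 5.2.** *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\downarrow0$. Take scalar blocks with*

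$$A_1=0,\quad A_2=A_3=1,\quad b=4,\quad f_2(y)=y,\quad f_3(z)=z,$$

*and fix any parameters. There are a continuous nondecreasing $f_1$ with $|f_1(x)-f_1(x')|\le\omega(|x-x'|)$ and a starting point with the following property. The resulting convex program is solvable, but the backtracking run converges to a point whose primal part is positive and not optimal.*

*Proof.* Let $\mathscr B=\{w:\|w-(2,1,3,0)\|_\infty\le1/8\}$, and let $0<\delta\le1/40$.

*An estimate for small $\beta$.* Suppose that $0\le f_1\le1$, $w\in\mathscr B$ and $0<e\le\delta$, and that some $\beta\le e^2$ is accepted. We have $\|G(w)\|\lesssim1$ and $\min\{y,G_2(w)\}\ge3/4$. Hence $\|\Delta\|\asymp\beta$ by (2.5), and (2.7) gives

$$c_1e^2\le h\le C_1e^2,\tag{5.9}$$

with constants independent of $f_1$ and $\delta$. Fix $\delta$ so small that, in this situation, $D_2,D_3\in[1/2,4]$, $|\tilde e|\le1$ and $16C_1\delta\le1$. The projection in (2.4) is then inactive, and $e^+=e-\sigma h(D_2+D_3)$. Therefore

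$$e/2\le e^+<e,\qquad \|w^+-w\|_\infty\le4\sigma h\le4(e-e^+).\tag{5.10}$$

*Choice of slopes and heights.* Set

$$\Lambda_k=\frac{4^k}{\delta^2}\max\Big\{r_1,\frac1{\sigma c_1(1-\eta)}\Big\}.$$

Choose positive numbers $\epsilon_k\le1$ with $\epsilon_{k+1}<(1-\eta)\epsilon_k$, so small that

$$\omega(t)\ge2^{k+1}\Lambda_kt\qquad\text{for }0\le t\le\epsilon_k/\Lambda_k.\tag{5.11}$$

Put $\ell_k=(\epsilon_k-\epsilon_{k+1})/\Lambda_k$.

*Construction of the run.* Start from $w^0=(2,1+\delta,3,0)$. We construct iterates satisfying

$$2^{-k}\delta\le e_k\le\delta,\qquad\|w^k-w^0\|_\infty\le4(\delta-e_k).\tag{5.12}$$

These conditions imply $w^k\in\mathscr B$. Given $w^k$ and the first trial value, define

$$\phi_k(x)=\Lambda_k\min\{\ell_k,\ \max\{0,\,x-x^k+\ell_k\}\}.$$

Obtain $w^{k+1}$ and the next trial value by one backtracking iteration with the provisional operator $f_1=\epsilon_{k+1}+\phi_k$. This operator is Lipschitz, so backtracking terminates.

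Since $f_1(x^k)=\epsilon_k$, every trial has $0<\Delta_1\le2\beta\epsilon_k/r_1$. The first test in (2.3) therefore requires

$$f_1(\tilde x)\ge(1-\eta)\epsilon_k>\epsilon_{k+1}=f_1(x^k-\ell_k).\tag{5.13}$$

The accepted predictor thus lies in $(x^k-\ell_k,x^k)$, where the slope is $\Lambda_k$. The same test now gives $\beta_k\Lambda_k\le\eta r_1/2$, whence $\beta_k\le4^{-k}\delta^2\le e_k^2$. So (5.10) applies and gives (5.12) for $k+1$. By (5.9) and (5.13), we also have

$$x^k-x^{k+1}=\sigma h_kf_1(\tilde x^k)\ge\sigma c_14^{-k}\delta^2(1-\eta)\epsilon_k\ge\epsilon_k/\Lambda_k\ge\ell_k.\tag{5.14}$$

*The final operator.* Define $f_1=\sum_{k\ge0}\phi_k$. The series converges uniformly, so $f_1$ is continuous and nondecreasing, with values in $[0,1]$. By (5.11),

$$|\phi_k(x)-\phi_k(x')|\le\Lambda_k\min\{|x-x'|,\ell_k\}\le2^{-k-1}\omega(|x-x'|).$$

Summation gives the required modulus.

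By (5.14), $f_1$ agrees with the $k$-th provisional operator on $[x^k-\ell_k,x^k]$. The trial predictors depend on $f_1$ only through $f_1(x^k)$. For both operators, (5.13) rejects every predictor to the left of this interval. All other trials, the correction and Step 4 use only values on the interval. The constructed sequence is therefore the backtracking run for the final $f_1$.

By (5.10), this sequence has finite length, so it converges to a point of $\mathscr B$. On the other hand, $(0,2,2,2)$ is a solution, and every optimal point has $y=z=2$. ∎

**Remark 5.2.** The zero matrix $A_1$ is only a convenience. One may add to the first block a variable $x'$ with cost $\frac12(x'-1)^2$ and a separate constraint $x'=1$. If $x'$ starts at $1$ with multiplier $0$, neither of them moves, and the proof is unchanged.

**Corollary 5.1.** *Consider problems satisfying Assumptions A and B. Say that the method solves a class of such problems if every backtracking run on every problem in the class is well defined and converges to a solution.*

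(a) *The method solves all problems of class $L$ if and only if $\int_0^1dt/(tL(t)^2)=\infty$.*

(b) *It solves all convex programs of class $L$ if and only if $\int_0^1dt/(tL(t))=\infty$.*

(c) *Let $\omega$ be a concave modulus of continuity. The method solves all problems whose operators have modulus $O(\omega)$ on bounded sets if and only if $\omega(t)=O(t)$ as $t\downarrow0$. The same equivalence holds for convex programs.*

*Proof.* Parts (a) and (b) follow from Theorems 4.3 and 5.1. If $\omega(t)=O(t)$, apply Theorem 4.3 with $L\equiv1$. Otherwise, concavity gives $\omega(t)/t\to\infty$, and Theorem 5.2 applies. ∎

## 6. THE CONCLUSION

Continuity does not ensure convergence of the descent SQP alternating direction method, because its three error tests act on one common parameter. For singularities on the boundary of the orthant, two integral conditions give the exact range of convergence, one for monotone problems and one for convex programs. No admissible rule for $\beta_k$ enlarges these ranges. For singularities at arbitrary locations, the Lipschitz modulus is the exact requirement for backtracking among concave moduli; we make no such claim there for other rules. The joint test (4.3) removes all these restrictions and needs no additional operator values per trial.
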